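# Undecidable and Sublinear Convergence Rates of a Constrained Optimization Method for Degenerate $P_0$ LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen and Zhuo solve the linear complementarity problem (LCP) by a Levenberg–Marquardt type method that minimizes the Fischer–Burmeister residual over the set $y=Mx+q$. They prove superlinear convergence when the limit is strictly complementary, and they observe fast convergence at degenerate solutions as well. We establish two limits on any extension of their theorem to such solutions. Both hold in exact arithmetic for every admissible choice of the parameters, with strictly triangular (hence $P_0$) matrices that depend on the parameters. First, there is one LCP with rational data for which no algorithm can decide, given a rational starting point, whether the method converges superlinearly or only linearly. All the runs concerned take unit steps and have the same limit. Second, there are an LCP of order 20 and an open set of feasible starting points from which the method converges, but with residual at least $ck^{-20/\delta}$ after $k$ iterations. Here $\delta$ is the regularization exponent.

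*Mathematics subject classification:* 90C33, 65K05, 03D35.

*Key words:* LCP, Degenerate solution, Levenberg–Marquardt method, $P_0$ matrix, Undecidability, Sublinear convergence.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for $w=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

We write $X$ for its solution set and call $w$ *feasible* if $y=Mx+q$. A solution is *strictly complementary* if $x+y>0$, and *degenerate* otherwise. With the Fischer–Burmeister function [5]

$$\phi(u,h)=\sqrt{u^2+h^2}-u-h$$

and $F(w)=(\phi(x_i,y_i))_{i=1}^n$, problem (1) leads to

$$\min\ \Psi(w)=\tfrac12\|F(w)\|^2\qquad\text{s.t.}\quad y=Mx+q. \tag{2}$$

Zhang, Chen and Zhuo [13] apply to (2) a Levenberg–Marquardt (LM) type method with parameter $\|F(w)\|^\delta$, $\delta\in(0,2]$. They show that its cluster points solve (1) when $M$ is a $P_0$ matrix, and that $\mathrm{dist}(w^k,X)\to0$ superlinearly when the iterates converge to a strictly complementary solution. They also report fast convergence on degenerate test problems. It is therefore natural to look for the exact condition that should replace strict complementarity, and to ask whether a linear rate holds without any condition.

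The published theory does not answer these questions. The results of Yamashita and Fukushima [12] and of Fan and Yuan [3] allow nonisolated solutions, but need smoothness. Those of Facchinei and Kanzow [2] and of Kanzow and Petra [8] allow degeneracy, under regularity conditions that isolate the solution. Fischer, Herrich, Izmailov and Solodov [6] remove both restrictions, for different methods whose subproblems contain inequality constraints.

On the negative side, Monteiro and Wright [11] rule out superlinear convergence for a class of interior point methods when no strictly complementary solution exists. The attraction of LM methods to singular solutions studied in [7] occurs where the local error bound fails. For an LCP this bound always holds [13, Lemma 2.2].

In this paper we answer both questions within the class $P_0$, for all values of the parameters.

- No decidable condition on the data and the starting point characterizes superlinear convergence. This is true even for one fixed LCP and one fixed limit (Theorem 3.1).
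- R-linear convergence can fail on an open set of feasible starting points (Theorem 4.1).

Both constructions rest on a feature of formulation (2). The method regularizes with $\|dx\|^2+\|dy\|^2$, and indices that are already solved can turn this into any prescribed Euclidean norm, up to a factor, on the other variables.

The simulation of machines by piecewise affine maps is a known idea, see Koiran, Cosnard and Garzon [9] and Blondel et al. [1]. Fearnley and Savani [4] encode computations in the simplex method. The new difficulty here is that the iteration map cannot be chosen freely: every step is close to an orthogonal projection in one fixed inner product. We control the sequence of projections through the signs of the small errors left by the regularization.

Section 2 states the algorithm and the basic lemmas. Sections 3 and 4 prove the two theorems, and Section 5 discusses their scope.

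## 2. Algorithm Model and Basic Lemmas

The method of [13] is the following.

**Algorithm 2.1.**

*step 0.* Fix $\alpha,\beta,\gamma\in(0,1)$, $\delta\in(0,2]$ and a feasible $w^0$. Put $k=0$.

*step 1.* Stop if $F(w^k)=0$. Otherwise let $\mu_k=\|F(w^k)\|^\delta$, take a generalized Jacobian $V^k$ of $F$ at $w^k$, and let $dw^k$ solve

$$\min\ \|F(w^k)+V^kdw\|^2+\mu_k\|dw\|^2\qquad\text{s.t.}\quad dy=M\,dx. \tag{3}$$

Stop if $dw^k=0$.

*step 2.* If $\|F(w^k+dw^k)\|\le\gamma\|F(w^k)\|$, put $t_k=1$ and go to step 4.

*step 3.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(w^k+t\,dw^k)\le\Psi(w^k)+\alpha t\nabla\Psi(w^k)^Tdw^k$.

*step 4.* Put $w^{k+1}=w^k+t_kdw^k$, increase $k$ by one and return to step 1.

The residual $\|F(w^k)\|$ never increases. In our examples $F$ is differentiable at every iterate, so the choice of $V^k$ plays no role. Throughout, $e$ is a vector of ones and $c,C$ are positive constants. We write $a\asymp b$ for $cb\le a\le Cb$.

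For $\omega=(u,h)\neq0$ we have $\nabla\phi(\omega)=-(A,B)$, where $A=1-u/\|\omega\|$ and $B=1-h/\|\omega\|$. When $B>0$ we put $D=A/B$.

**Lemma 2.1.** *The function $\phi$ is convex and Lipschitz, and $\nabla(\phi^2)$ is Lipschitz. For $\omega=(u,h)\ne0$:*

*(i) $\phi(\omega)=-Au-Bh\ge\max\{-u,-h\}$, and $\phi(u,0)=2\max\{-u,0\}$;*

*(ii) $A\ge\phi(\omega)^2/(4\|\omega\|^2)$, and if $|h|\le u/2$, then $A\asymp D\asymp(h/u)^2$ and $B=1+O(|h|/u)$;*

*(iii) for $\omega'\neq0$,*

$$\phi(\omega')\ge\nabla\phi(\omega)^T\omega'+\frac{\det(\omega,\omega')^2}{2\|\omega\|^2\|\omega'\|}.$$

*Proof.* The function $\phi$ is a norm plus a linear function. The map $\nabla(\phi^2)$ is positively homogeneous of degree one and smooth off the origin, hence Lipschitz. Part (i) is immediate.

With $\Delta=(1,0)-\omega/\|\omega\|$ we have $A=\|\Delta\|^2/2$ and $\phi(\omega)/\|\omega\|=\Delta_1+\Delta_2$. This gives the first claim of (ii). The second follows by Taylor expansion.

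Finally, let $\vartheta$ be the angle between $\omega$ and $\omega'$. Then $\phi(\omega')-\nabla\phi(\omega)^T\omega'=\|\omega'\|(1-\cos\vartheta)\ge\frac12\|\omega'\|\sin^2\vartheta$. ∎

Now we describe the problems to be used. Let $N$ be strictly lower triangular and let $G$ be symmetric positive definite of the same order. Choose an integer $\kappa$ for which $\kappa G-I-N^TN$ is positive definite, and write this matrix as $R^TR$. Put

$$M=\begin{pmatrix}N&0\\R&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\e\end{pmatrix},\qquad x=\begin{pmatrix}z\\z'\end{pmatrix}. \tag{4}$$

Then $M$ is strictly lower triangular, hence $P_0$, and $w^*=(0,q)$ is a degenerate solution.

One may take $R$ square. If $N$ and $G$ are rational, one may instead take $R$ rational and rectangular. To do so, use the $LDL^T$ factorization and write each pivot as a sum of four rational squares.

The first block of $F$ is $f(z)=(\phi(z_i,(Nz)_i))_i$. Suppose that no pair $(z_i,(Nz)_i)$ vanishes, and let $J$ be the Jacobian of $f$ at $z$. Then $Jz=f(z)$ by Lemma 2.1(i).

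We call $z_i$ a *wall* if row $i$ of $N$ is zero. For a wall, $(Jd)_i=-2d_i$ if $z_i<0$, and row $i$ of $J$ is zero if $z_i>0$.

For the solution $dx=(d,d')$ of (3) we write

$$\hat z=z+d,\qquad \nu=\kappa\|F(w)\|^\delta,\qquad \eta=\|z'\|.$$

**Lemma 2.2.** *There is a ball $\mathcal B$ about $0$ such that the following hold at all such points $x\in\mathcal B$ with $F(w)\ne0$:*

*(i) $J^TJ\hat z+\nu Gd=O(\nu\eta^3)$;*

*(ii) $z'+d'=O((\eta+\nu)\eta)$, and no step increases $\eta$;*

*(iii) the second block of $F$ is $O(\eta)$, and if $x+dx\in\mathcal B$, a step of length $t$ changes it by $O(t\eta)$.*

*Proof.* By (4), $\|dw\|^2=\kappa d^TGd+\|d'\|^2$. Take $\mathcal B$ so small that $\|F\|\le1$ and $e+Rz\ge e/2$ on it. Comparison with $dw=0$ in (3) gives $\|dw\|\le\|F\|^{1-\delta/2}\le1$.

For an index $j$ of the second block we have $\phi_j=-z_j'+O(\eta^2)$, $A_j=1+O(\eta)$ and $B_j=O(\eta^2)$. Its linearized residual is $r_j=\phi_j-A_jd_j'-B_j(Rd)_j$. Stationarity of (3) in $d_j'$ reads $A_jr_j=\mu d_j'$, that is,

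$$(A_j^2+\mu)d_j'=A_j\big(\phi_j-B_j(Rd)_j\big).$$

This gives (ii), after shrinking $\mathcal B$, and it gives $r_j=O(\mu\eta)$. Stationarity in $d$ reads $J^TJ\hat z+\nu Gd=R^T(B_jr_j)_j$, which proves (i). Part (iii) follows from $d'=O(\eta)$ and from $B_j=O(\eta^2)$ along the step. ∎

Part (i) says that the partial derivatives of

$$\tfrac12\|J\hat z\|^2+\tfrac\nu2(\hat z-z)^TG(\hat z-z) \tag{5}$$

with respect to $\hat z$ are $O(\nu\eta^3)$. In this form it holds in any fixed linear coordinates.

**Lemma 2.3.** *In the setting of Lemma 2.2, let $\bar z$ be the $G$-orthogonal projection of $z$ onto $\ker J$. Suppose that the nonzero singular values of $J$ are at least $\varsigma$. Then*

$$z-\bar z=O(\|f(z)\|/\varsigma),\qquad \hat z-\bar z=O\big(\nu\varsigma^{-2}\|z-\bar z\|+\eta^3\big).$$

*Proof.* Pass to coordinates in which $G=I$. This changes $\varsigma$ by at most a constant factor. Now $z-\bar z$ is orthogonal to $\ker J$, and

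$$J(z-\bar z)=f(z),\qquad (J^TJ+\nu I)(\hat z-\bar z)=\nu(z-\bar z)+O(\nu\eta^3).$$

Both estimates follow. ∎

## 3. Undecidability of Superlinear Convergence

A two-counter machine is a finite program that acts on two nonnegative integers. An instruction adds 1 to a counter, subtracts 1 from a positive counter, branches according to whether a counter is positive, or halts.

**Lemma 3.1** [10, Chapter 14]**.** *There is a two-counter machine for which no algorithm decides, given $m\ge0$, whether it halts when started with counters $(m,0)$.*

Fix such a machine. We represent its counters as $n_1-n_3$ and $n_2-n_3$, where $n_1,n_2,n_3$ never decrease. For example, subtracting 1 from the first counter adds $(0,1,1)$ to $(n_1,n_2,n_3)$.

The program then becomes a finite directed graph. On entering a node $j$, a vector $\iota^j\in\{0,1\}^3$ is added to the counters. A node has no successor (halt), one successor, or two successors selected by a test $n_s>n_3$ with $s\in\{1,2\}$.

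Add a new start node $i_0$ with one successor. Replace every arc by a path of five arcs through new nodes with zero increment. The underlying undirected graph is then simple and has no cycle shorter than five.

Denote the run on input $m$ by $i_0,i_1,\dots$, and the counters at $i_k$ by $n_s(k)$. Thus $n(0)=(m,0,0)$ and $n_s(k)\le m+k$.

We store the counters in the differences $\zeta_s-\zeta_0$ of a vector $\zeta=(\zeta_0,\dots,\zeta_3)^T$. For each node $j$ put $\iota_0^j=0$ and define a $4\times4$ matrix $T_j$ by

$$(T_j\zeta)_s=\tfrac18e^T\zeta+\tfrac12\zeta_0+2^{-1-\iota_s^j}(\zeta_s-\zeta_0),\qquad s=0,\dots,3.$$

Its rows sum to 1, its entries are at least $1/8$, and

$$(T_j\zeta)_s-(T_j\zeta)_0=2^{-1-\iota_s^j}(\zeta_s-\zeta_0). \tag{6}$$

For each arc $j\to l$ we define a row vector $\ell_{jl}$. If $l$ is the only successor of $j$, put $\ell_{jl}\zeta=\zeta_0$. If $j$ tests $n_s>n_3$, put

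$$\ell_{jl}\zeta=\pm\big[\tfrac34(\zeta_3-\zeta_0)-(\zeta_s-\zeta_0)\big],$$

with the plus sign on the arc taken when the test succeeds. The entries of $\ell_{jl}$ lie in $[-1,1]$.

The vector $z$ has one block $z_j\in R^4$ for each node. We take $N=0$, so all its components are walls. With $P=I+ee^T$, define the blocks of the symmetric matrix $G$ by

$$\begin{aligned}
G_{jj}&=P,\\
G_{ji}&=\epsilon PT_j&&\text{if } i\to j,\\
G_{li}&=\epsilon^2\big(PT_l-\tfrac12e\,\ell_{jl}\big)T_j&&\text{if } i\to j\to l.
\end{aligned} \tag{7}$$

Every block not determined by (7) or by symmetry equals $20\epsilon^2ee^T$. The absence of short cycles makes this definition unambiguous.

**Lemma 3.2.** *For all small $\epsilon>0$, the matrix $G$ is positive definite and has positive entries. Moreover, let $i\to j$, $\zeta\in[0.9,2.1]^4$ and $\lambda_l=(G_{li}-\epsilon G_{lj}T_j)\zeta$. Then*

*(i) $\lambda_l=-\frac12\epsilon^2(\ell_{jl}T_j\zeta)\,e$ if $j\to l$;*

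*(ii) $\lambda_l\ge\frac15\epsilon^2e$ for every other $l\ne j$.*

*Proof.* The entries of $PT_l$ lie in $[5/8,5]$. Hence, for small $\epsilon$, all entries of $G$ are at least $\epsilon^2/16$. Definiteness holds at $\epsilon=0$ and therefore for small $\epsilon$. Part (i) follows by substitution in (7). For (ii) there are three cases.

If $l=i$, then $\lambda_l=P\zeta+O(\epsilon^2)$.

If $l\to j$ and $l\ne i$, then $G_{li}=20\epsilon^2ee^T$, since otherwise there would be a cycle of length three or four. So $\lambda_l\ge(80\cdot0.9-20\cdot2.1)\epsilon^2e$.

In the remaining case $l$ is not adjacent to $j$. Then $G_{lj}=O(\epsilon^2)$, and $\lambda_l\ge(3.6/16-O(\epsilon))\epsilon^2e$. ∎

Fix a rational $\epsilon$ as in Lemma 3.2 with $3\epsilon\le\gamma$ and $\epsilon^{\delta/2}\le1/8$. Let $M,q$ be rational data given by (4). For an integer $L\geq 2/\delta$ and an input $m$, put

$$v_k=2^{-L(m+1)}\epsilon^k,\qquad \omega_k=v_k^{\delta/2},\qquad \tau=2^{-L\delta/2}.$$

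Then

$$2^m4^k\omega_k\le2^{-k}\tau. \tag{8}$$

The feasible starting point $w^0(m)$ is defined by $z'=0$ and

$$z_{i_0}=-v_0(1,\ 1+2^{-m},\ 2,\ 2)^T,\qquad z_{i_1}=v_0^2e,\qquad z_l=-v_0^2e\ \text{ for all other } l.$$

**Lemma 3.3.** *If $L$ is large enough, the following holds for every $m$ and every $k$ for which $i_k$ exists. The first $k$ steps from $w^0(m)$ are unit steps, $x^k=(z^k,0)$, and*

*(i) $z_{i_k}^k=-v_k\zeta^k$, where $\zeta^k\in[0.9,2.1]^4$ and*

$$\varrho_s^k:=2^{k+n_s(k)}(\zeta_s^k-\zeta_0^k)\in[0.95,1.05],\qquad s=1,2,3;$$

*(ii) all other components of $z^k$ have modulus at most $\omega_kv_k$. Those in block $i_{k+1}$, if it exists, are positive, and the rest are negative.*

*Proof.* The statement holds for $k=0$. Suppose that it holds up to $k$ and that $j=i_{k+1}$ exists. Put $i=i_k$. The constants below are independent of $m$, $k$ and $L$.

By Lemma 2.2, $z'$ remains zero. The kernel of $J$ consists of the vectors supported on block $j$, so

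$$\bar z_j=z_j+P^{-1}\sum_{l\ne j}G_{jl}z_l=-\epsilon v_kT_j\zeta^k+O(\omega_kv_k).$$

Since $\nu=O(\omega_k^2)$, Lemma 2.3 gives $\hat z=\bar z+O(\omega_k^2v_k)$. For small $\tau$, the components of $\hat z$ outside block $j$ therefore have modulus at most $\omega_{k+1}v_{k+1}$. Also $\hat z_j=-v_{k+1}\zeta^{k+1}$ with

$$\zeta^{k+1}=T_j\zeta^k+O(\omega_k).$$

By (6) and (8), $\varrho_s^{k+1}=\varrho_s^k+O(2^{-k}\tau)$. The same two relations hold at all earlier steps. The matrices $T_j$ are stochastic, $\zeta^0\in[1,2]^4$ and $\varrho_s^0=1$. Summing the errors therefore proves (i) for $\hat z$ when $\tau$ is small.

Next we determine the signs. For $l\ne j$, Lemma 2.2(i) gives

$$4\hat z_l=-\nu(Gd)_l=-\nu v_k\big(\lambda_l+O(\omega_k)\big),$$

where $\lambda_l$ is as in Lemma 3.2 with $\zeta=\zeta^k$. If $l$ is not a successor of $j$, Lemma 3.2(ii) shows that $\hat z_l<0$. If $j\to l$, then

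$$4\hat z_l=\tfrac12\nu v_k\epsilon^2\big((\ell_{jl}\zeta^{k+1})e+O(\omega_k)\big). \tag{9}$$

For a single successor, $\ell_{jl}\zeta^{k+1}\ge0.9$, so $\hat z_l>0$.

For a test, (i) shows that $\frac34(\zeta_3^{k+1}-\zeta_0^{k+1})-(\zeta_s^{k+1}-\zeta_0^{k+1})$ is positive exactly when $n_s(k+1)>n_3(k+1)$. Its modulus is at least

$$0.1\cdot2^{-k-1-n_3(k+1)}\ge0.1\cdot2^{-m}4^{-k-1}.$$

By (8), this exceeds the error in (9) when $\tau$ is small. Hence the block of the correct successor is positive and the other block is negative. This proves (ii) for $\hat z$.

Finally, (i) and (ii) imply

$$3v_k\le\|F(w^k)\|\le9v_k, \tag{10}$$

and the same bounds hold at the trial point with $v_{k+1}$ in place of $v_k$. Since $3\epsilon\le\gamma$, step 2 accepts the unit step. ∎

**Theorem 3.1.** *For any $\alpha,\beta,\gamma\in(0,1)$ and $\delta\in(0,2]$ there are a strictly lower triangular rational matrix $M$, a rational vector $q$, a solution $w^*$, a number $\epsilon\in(0,1)$ and a computable sequence of rational feasible points $w^0(m)$ with the following properties. From each $w^0(m)$, Algorithm 2.1 takes only unit steps and converges to $w^*$, with*

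$$\mathrm{dist}(w^k,X)\asymp\|w^k-w^*\|\asymp\|F(w^k)\|.$$

*(i) If the machine of Lemma 3.1 halts on $m$, the convergence has Q-order $1+\delta$.*

*(ii) If it does not halt, then $\|F(w^k)\|\asymp\epsilon^k\|F(w^0)\|$, so the convergence is linear and not R-superlinear.*

*Consequently, no algorithm decides from a rational starting point whether Algorithm 2.1 converges superlinearly on this LCP.*

*Proof.* Fix a large $L$ in Lemma 3.3. If the machine does not halt, (10) holds for all $k$, which gives (ii).

If it halts at $i_k$, all components of $z^k$ are negative. At any such point $J=-2I$, and Lemma 2.2(i) gives

$$\hat z=\nu(4I+\nu G)^{-1}Gz=\tfrac\nu4\big(G+O(\nu)\big)z.$$

For large $L$ the matrix $G+O(\nu)$ has positive entries, so $\hat z<0$ again. Moreover $\|\hat z\|\asymp\nu\|z\|\asymp\|z\|^{1+\delta}$, so step 2 accepts the unit step. Induction gives (i).

In both cases $\|\min\{z^k,0\}\|\asymp\|z^k\|$. Since

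$$\tfrac12\|F(w^k)\|=\|\min\{z^k,0\}\|\le\mathrm{dist}(w^k,X)\le\|w^k-w^*\|\le C\|z^k\|,$$

the three error measures are equivalent. The last assertion follows from Lemma 3.1. ∎

**Remark.** (i) By (10), the ratio of successive residuals is at least $\epsilon/3$ until the machine halts. So even among the superlinearly convergent runs, no computable function of $w^0$ bounds the first iteration at which this ratio falls below $\epsilon/3$.

(ii) The proof never uses step 3. It also works for arbitrary $\mu_k\in(0,\|F(w^k)\|^\delta]$, in which case the order in the halting case is at least $1+\delta$.

## 4. Sublinear Convergence

In this section the line search is essential. One complementary pair lies near an axis, at a distance $\rho$ from the origin that is much larger than the residual scale $v$. The linearized equations send this pair to the origin, so the direction has length of order $\rho$. The norm transmits this motion to a second pair, which must follow a level curve of $\phi$ around a bend of size $v$. That takes at least $c\rho/v$ iterations. A system of walls then exchanges the roles of the two pairs, and the process repeats with a larger ratio $\rho/v$.

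The vector $z\in R^{10}$ consists of eight walls $p_1,K\sigma_1,p_2,K\sigma_2,b_1,b_2,s_1,s_2$, followed by two variables $u_1,u_2$. The constant $K$ is chosen below. The component of $Nz$ paired with $u_i$ is

$$h_i=2p_i-b_1-b_2-s_i.$$

We use the coordinates $a=(p_1,\sigma_1,p_2,\sigma_2)^T$, $b$, $u$, $h$, so that $s_i=2p_i-b_1-b_2-h_i$. The quantities $A_i,B_i,D_i$ refer to the pair $(u_i,h_i)$.

Define symmetric matrices $Q_0,Q_1$ by

$$\begin{aligned}
a^TQ_0a&=(p_1+2\sigma_1-\sigma_2)^2+(p_2+2\sigma_2-\sigma_1)^2+\sigma_1^2+\sigma_2^2,\\
a^TQ_1a&=\Lambda\big[p_1^2+p_2^2+(p_1+\sigma_1)^2+(p_2+\sigma_2)^2\big]+2p_1p_2.
\end{aligned}$$

Put $\pi_*=(1-\beta)/2$. Choose first $K$, and then $r>0$, such that

$$10K\gamma\ge12,\qquad 5\pi_*(10K)^\delta>7\cdot12^\delta,\qquad 10Kr<\gamma\pi_*, \tag{11}$$

and such that $Q_1-Q_0$ is positive definite for $\Lambda=4/(5r)$. Put $g=r^{1-\delta/20}\in(0,1)$.

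Let $\Delta_1=(-8,5,0,2)^T$ and $\Delta_2=(0,2,-8,5)^T$. Let $W$ be the $4\times2$ matrix with $W(-2,-1)^T=\Delta_1$ and $W(-1,-2)^T=\Delta_2$. Put

$$\xi_i=u_i-b_1-b_2,\qquad \zeta=\xi_2+g\xi_1,$$

and define $G$ by

$$z^TGz=a^TQ_0a+(a-Wb)^T(Q_1-Q_0)(a-Wb)+h_1^2+h_2^2+\xi_1^2+2g\xi_1\xi_2+\xi_2^2. \tag{12}$$

This form is positive definite, and it is invariant under the exchange of the subscripts 1 and 2. With a square $R$, (4) gives an LCP of order 20.

At a displacement $d$, half the gradient of (12) with respect to $a$ is

$$\lambda(d)=Q_1\,da-(Q_1-Q_0)W\,db.$$

A direct calculation gives

$$Q_0\Delta_1=(0,6,-1,0)^T. \tag{13}$$

Whenever $\sigma_1<0$, differentiation of (5) in $\sigma_1$ yields

$$4K^2\hat\sigma_1=-\nu\big(\lambda_{\sigma_1}(d)+O(\eta^3)\big). \tag{14}$$

Let $v,\rho>0$ and $\theta=v/\rho$. We call $x$ a *position of type 1 with scales $(v,\rho)$* if

- (S1) $\sigma_1=-5v$, $\ |p_1-5v|\le\theta v$, $\ u_1=\rho$, $\ \theta^{17/8}\rho\le-h_1\le\theta^{3/4}\rho$;
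- (S2) $p_2<0$, $\ \sigma_2,b_1,b_2,s_1,s_2,u_2>0$, $\ |h_2|\le\theta u_2$;
- (S3) $|p_2|,\sigma_2,b_1,b_2,u_2,\eta\le\theta^{3/2}v$.

Positions of type 2 are obtained by exchanging the subscripts.

In Lemmas 4.1–4.4 we start from a position of type 1, with $\theta$ sufficiently small and

$$v^\delta\le\theta^{20}. \tag{15}$$

Constants may depend on the parameters and on $M$, but not on the position. The symbol $o(\cdot)$ refers to $\theta\to0$. By (15), $\rho\le\theta^9$ and $\eta^3\le\theta^{20}v$. All points that occur are $O(\rho)$, and so they lie in $\mathcal B$. We write $p^\circ$ for the initial value of $p_1$, and put $a^\circ=(p^\circ,-5v,0,0)^T$.

**Lemma 4.1.** *The first step is a unit step. It leads to a point $z^0$ at which $\|F\|\le12v$ and*

$$a=a^\circ+v\Delta_1+O(\theta^{5/4}v),\qquad b=-v(2,1)^T+O(\theta^{5/4}v),$$

$$u_1=\rho+O(v),\qquad c\theta^{17/4}\rho\le-h_1\le C\theta^{3/2}\rho,$$

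$$u_2=-3v+o(v),\qquad h_2=O(\theta^2v),$$

$$p_2>0,\qquad 4K^2\sigma_1\le-5\kappa(10Kv)^\delta v.$$

*Proof.* At the position, $10Kv\le\|F\|\le C\theta^{-1/4}v$, and so $\nu=O(\theta^{19})$. Lemma 2.1(ii) gives $c\theta^{17/4}\le D_1\le C\theta^{3/2}$ and $D_2=O(\theta^2)$.

The nonzero rows of $J$ belong to $\sigma_1$, $p_2$ and the two pairs. Their least singular value is bounded below. By Lemma 2.3,

$$\bar z-z=O(\theta^{-1/4}v),\qquad \hat z-\bar z=O(\theta^{18}v).$$

The displacement $\bar z-z$ minimizes (12) subject to

$$d\sigma_1=5v,\qquad dp_2=-p_2,\qquad dh_i+D_i\,du_i=-h_i-D_iu_i\quad(i=1,2).$$

Delete the terms $D_i\,du_i$ and replace $-p_2$ by 0. The constraint matrix has uniformly full rank, so the minimizer changes by

$$O(\theta^{3/2}\cdot\theta^{-1/4}v+\theta^{3/2}v)=O(\theta^{5/4}v).$$

The simplified problem has the solution $da=v\Delta_1$, $db=-v(2,1)^T$, $d\xi=0$. Indeed, by (13) this choice minimizes the first term of (12). It annihilates the second term and the $\xi$ terms, and $dh$ is prescribed. Together with $\bar h_i=-D_i\bar u_i$, this proves the estimates for $a,b,u,h$ at $\hat z$.

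We also have $\lambda(d)=v(0,6,-1,0)^T+o(v)$. So (14) gives the bound on $\hat\sigma_1$. Since $s_2>0$, differentiation of (5) in $p_2$ gives $4\hat p_2=\nu v(1+o(1))>0$.

Up to $o(v)$, the residuals of $p_1,b_1,b_2,s_1$ and the second pair at the trial point are $6v,4v,2v,6v,6v$. All the others are $o(v)$. So the residual norm is $\sqrt{128}\,v+o(v)\le12v$. By (11), step 2 accepts the unit step. ∎

We number the subsequent iterates $z^0,z^1,\dots$. We shall show that, until the next unit step, they satisfy

- (R1) $p_1,\sigma_1,b_1,b_2,s_1<0$, $\ 0<p_2,\sigma_2\le3v$, $\ s_2>0$;
- (R2) $u_1/\rho$ and $h_1/h_1^0$ lie in $[\pi_*/2,\,2]$;
- (R3) $\phi(u_2,h_2)\ge\pi_*v$, $\ h_2\le\theta v$, $\ |\zeta-g\rho|\le\theta^{1/2}\rho$.

All these iterates have $\|F\|\le12v$ and $\eta\le\theta^{3/2}v$. In particular, $u_2,h_2\ge-12v$ and $\nu=O(\theta^{20})$.

Let $\Pi(a,b)$ be the unique vector $\bar a$ with $\bar p_1=\bar\sigma_1=0$ for which the last two components of

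$$Q_1(\bar a-a)+(Q_1-Q_0)Wb \tag{16}$$

vanish. The map $\Pi$ is linear, and $\Pi(\bar a,0)=\bar a$ for such $\bar a$.

**Lemma 4.2.** *At an iterate satisfying (R1)–(R3), we have $c\theta^2\le D_2\le3$ and $\hat z=\bar z+O(\theta^2v)$. Moreover:*

*(i) $\bar a=\Pi(a,b)$, $\ \bar b=0$ and $\bar u_1=\bar h_1=0$;*

*(ii) $\bar u_2=(\zeta-D_2h_2)/(1+D_2^2)\asymp\rho$, $\ \bar h_2=-D_2\bar u_2$ and $\bar\zeta-\zeta=D_2(\bar h_2-h_2)$;*

*(iii) $\hat p_1<0$, $\ \hat b_1,\hat b_2,\hat s_1,\hat u_1>0$, $\ \hat h_1=O(\theta^3\hat u_1)$ and $\hat h_1=O(\theta^{11}\rho)$.*

*Proof.* The assumptions give $z=O(\rho)$ and $\|(u_2,h_2)\|\ge cv$. Hence $B_2\ge1-o(1)$ and $D_2\le3$. Lemma 2.1(ii) gives

$$D_2\ge c\theta^2,\qquad c\theta^{17/2}\le A_1\le C\theta^3,\qquad B_1=1+o(1).$$

The rows of $J$ for the five negative walls and the first pair form a triangular system in $p_1,\sigma_1,b_1,b_2,h_1,u_1$. Its inverse has norm $O(1/A_1)$. The remaining nonzero row involves only $u_2$ and $h_2$. So Lemma 2.3 applies with $\varsigma=cA_1$, and

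$$\hat z-\bar z=O(\theta^{20-17}\rho+\eta^3)=O(\theta^2v).$$

On $\ker J$ the six variables just listed vanish, and $h_2=-D_2u_2$. The projection problem therefore splits. The first two terms of (12) give $\bar a=\Pi(a,b)$. Since $\bar\zeta=\bar u_2$, the other terms equal a constant plus $(D_2\bar u_2+h_2)^2+(\bar u_2-\zeta)^2$. This proves (i) and (ii).

For (iii), put $S=A_1\hat u_1+B_1\hat h_1$. Differentiation of (5) in $u_1$ gives

$$A_1S=-\nu\big((1-g^2)\,d\xi_1+g\,d\zeta+O(\eta^3)\big).$$

Here $d\xi_1=-u_1+O(v)$, and $-C\rho\le d\zeta\le Cv$ by (ii). Thus $S\asymp\nu\rho/A_1$. In particular $S>0$, $S=O(\theta^{11}\rho)$ and $\nu\rho=o(S)$.

Differentiation in $h_1$, $b_j$ and $p_1$ shows that

$$B_1S-4\hat s_1,\qquad 4\hat b_j-4\hat s_1,\qquad 4\hat p_1+8\hat s_1$$

are all $O(\nu\rho)$. Therefore

$$(\hat s_1,\hat b_1,\hat b_2,\hat p_1,\hat h_1,A_1\hat u_1)=\tfrac14S\big((1,1,1,-2,-7,11)+o(1)\big).$$

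This proves (iii). ∎

**Lemma 4.3.** *After finitely many iterates satisfying (R1)–(R3), a unit step is taken. It leads to a position of type 2 with scales*

$$v'=rv(1+O(\theta)),\qquad \rho'=g\rho(1+O(\theta)). \tag{17}$$

*Proof.* Put $\pi_k=\prod_{l<k}(1-t_l)$. Then

$$z^k=\pi_kz^0+(1-\pi_k)\tilde z^k, \tag{18}$$

where $\tilde z^k$ is a convex combination of $\hat z^0,\dots,\hat z^{k-1}$.

We claim that if $t_0,\dots,t_{k-1}<1$, then $\pi_k\ge\pi_*$ and $z^k$ satisfies (R1)–(R3). For $k=0$ this follows from Lemma 4.1. Assume it up to $k$. Then $\sum_{l\le k}t_l\le1+\ln(1/\pi_*)$, so the constants below do not depend on $k$.

*(a) The trial values of $a$.* By Lemma 4.1, the vector (16) at $z^0$ equals

$$Q_1(\bar a-a^\circ)-vQ_0\Delta_1+O(\theta^{5/4}v).$$

Up to this error, its last three components are

$$-\Lambda(p^\circ-5v)-6v,\qquad \Lambda(2\bar p_2+\bar\sigma_2)-p^\circ+v,\qquad \Lambda(\bar p_2+\bar\sigma_2). \tag{19}$$

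Step $l$ changes $\Pi(a,b)$ by $t_l\Pi(\hat a^l-\bar a^l,\hat b^l)=O(t_l\theta^2v)$. Hence $\hat a^l=\bar a^0+O(\theta^2v)$ for $l\le k$. The last two expressions in (19) now give

$$\hat p_2^l+\hat\sigma_2^l=O(\theta^{5/4}v),\qquad \hat p_2^l=5rv(1+O(\theta)). \tag{20}$$

By (18), the $(a,b)$ part of $d^l$ is $\pi_l(\bar a^0-a^0,-b^0)+O(\theta^2v)$. So (14) and the first expression in (19) give $4K^2\hat\sigma_1^l=\nu_lv(6\pi_l+o(1))$. Hence

$$0<4K^2\hat\sigma_1^l\le7\kappa(12v)^\delta v. \tag{21}$$

*(b) The quantity $\zeta$ is almost constant.* Lemma 4.2 gives $\hat h_2^l\le C\theta^2v$. So $dh_2^l\le13v$, and $|dh_2^l|\le26v-dh_2^l$. It follows that

$$\sum_{l\le k}t_l|dh_2^l|\le26v\sum_{l\le k}t_l+h_2^0-h_2^{k+1}=O(v).$$

By Lemma 4.2(ii), $|d\zeta^l|\le3|dh_2^l|+O(\theta^2v)$. Thus

$$\zeta^l=g\rho+O(v),\qquad l\le k+1. \tag{22}$$

*(c) If $\pi_k\le1-\theta^{1/4}$, then $t_k=1$.* By (18), $u_1^k=\pi_k\rho+O(v)$. Then (22) gives

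$$u_2^k=g(1-\pi_k)\rho+O(v)\ge c\theta^{1/4}\rho.$$

So $D_2=O(\theta^{3/2})$ and $\hat h_2^k=o(v)$, while $\hat u_2^k>0$. At the trial point, every residual except that of the wall $K\sigma_2$ is therefore $o(v)$. By (20), the residual norm there is $10Krv+o(v)$. The current residual is at least $\pi_*v$. By (11), step 2 accepts the unit step.

*(d) The induction step.* Suppose that $t_k<1$. Then $t_k\le\beta$, and (c) gives

$$\pi_{k+1}\ge(1-\beta)(1-\theta^{1/4})\ge\pi_*.$$

We check the conditions at $z^{k+1}$ by means of (18).

- We have $(p_1,b_1,b_2,s_1)=-\pi_{k+1}v(3,2,1,3)+o(v)<0$.
- Lemma 4.1, (21) and (11) give $\sigma_1<0$.
- Since $5r<\pi_*$, (20) gives $0<p_2,\sigma_2\le3v$.
- We have $h_2\le C\theta^2v\le\theta v$, and hence $s_2=2p_2-b_1-b_2-h_2>0$.
- We have $u_1=\pi_{k+1}\rho+O(v)$ and $h_1=\pi_{k+1}h_1^0+O(\theta^{11}\rho)$, which gives (R2).
- The bound on $\zeta$ follows from (22).

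For the remaining condition, convexity gives

$$\phi(u_2^{l+1},h_2^{l+1})\ge(1-t_l)\phi(u_2^l,h_2^l)-Ct_l\theta^2v.$$

The initial value is $6v+o(v)$, so $\phi(u_2^{k+1},h_2^{k+1})\ge\pi_*v$. This proves the claim.

*(e) A unit step occurs.* The optimality conditions of (3) give $-\nabla\Psi^Tdw\ge\mu\|dw\|^2$. Under (R3) we have $\mu\ge(\pi_*v)^\delta$. Since $\nabla\Psi$ is Lipschitz, the steps $t_k$ are bounded away from zero for the given $v$. So $\pi_k\ge\pi_*$ cannot hold for all $k$.

*(f) The new position.* Let $\hat z$ be the result of the unit step. Put $v'=-\hat\sigma_2/5$ and $\rho'=\hat u_2$. The residual has not increased, so $-\hat h_2\le12v$. Lemma 4.2 then gives $D_2=O(\theta)$ and

$$c\theta^2\rho\le-\hat h_2\le12\theta\rho. \tag{23}$$

Now (17) follows from (20), (22) and Lemma 4.2(ii). In particular $\theta'=v'/\rho'\asymp\theta$.

With the subscripts exchanged, (S1) follows from (20) and (23). Condition (S2) follows from Lemma 4.2(iii), from (21), and from $\hat s_2\ge2\hat p_2-o(v)>0$. The components of $\hat z$ in (S3) are $O(\theta^2v)$, because the corresponding components of $\bar z$ vanish. Finally, a unit step multiplies $\eta$ by $o(1)$, by Lemma 2.2(ii). So (S3) holds as well. ∎

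**Lemma 4.4.** *At least $c/\theta$ iterations precede the unit step of Lemma 4.3.*

*Proof.* Consider an iterate satisfying (R1)–(R3) with $u_2\le0$, and let $t$ be the step taken from it. Put $\omega=(u_2,h_2)$ and $\omega'=(1-t)\omega+t\hat\omega$. Then $\|\omega\|\asymp\phi(\omega)\asymp v$. By Lemma 4.2(ii),

$$\det(\omega,\omega')=t\big(\bar u_2\phi(\omega)/B_2+O(\theta^2v^2)\big)\ge ct\rho v.$$

Lemma 2.1(iii) therefore gives

$$\phi(\omega')\ge\phi(\omega)-Ctv+\frac{c\,t^2\rho^2}{v+t\rho}.$$

The other components of $f$ are nonnegative at the iterate. They decrease by at most $Ctv$, by convexity and because $\|F+V\,dw\|\le\|F\|$. The second block of $F$ changes by $O(tv)$, by Lemma 2.2(iii).

Write $F^+$ for the new residual, and use $(F_i^+)^2\ge F_i^2+2F_i(F_i^+-F_i)$. We obtain

$$0\ge\|F^+\|^2-\|F\|^2\ge\frac{c\,vt^2\rho^2}{v+t\rho}-Ctv^2.$$

So $t\le C(\theta^2+t\theta)$, and hence $t=O(\theta^2)$. Such a step is not a unit step, and it changes $u_2$ by $O(t\rho)=O(\theta v)$. Since $u_2^0=-3v+o(v)$, at least $c/\theta$ steps are needed to reach $u_2>0$. ∎

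**Theorem 4.1.** *For any $\alpha,\beta,\gamma\in(0,1)$ and $\delta\in(0,2]$ there are a strictly lower triangular $M\in R^{20\times20}$, a vector $q$, and an open set $U\subset R^{20}$ with $0$ in its closure, such that the following holds. For every $x^0\in U$, Algorithm 2.1 started at $(x^0,Mx^0+q)$ converges to the solution $w^*=(0,q)$, and there is $c>0$, depending on $x^0$, with*

$$\|F(w^k)\|\ge ck^{-20/\delta},\qquad \mathrm{dist}(w^k,X)\ge ck^{-20/\delta}\qquad\text{for all } k\ge1.$$

*Proof.* Let $U$ be the interior of the set of positions of type 1 with $\theta<\bar\theta$ and $v^\delta<\theta^{20}/2$, where $\bar\theta$ is small. Here $v=-\sigma_1/5$ and $\rho=u_1$ are continuous functions of $x$. For any such scales, all the defining inequalities hold strictly at

$$p_1=5v,\quad h_1=-v,\quad u_2=\theta^2v,\quad h_2=-\theta^4v,\quad -p_2=\sigma_2=b_1=b_2=\theta^5v,\quad z'=0.$$

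Hence $U$ is nonempty and has $0$ in its closure.

By symmetry, Lemmas 4.1–4.4 apply to positions of both types. By (17) and the choice of $g$, the scales of successive positions satisfy

$$\theta_{j+1}=r^{\delta/20}\theta_j(1+O(\theta_j)),\qquad \frac{v_{j+1}^\delta}{\theta_{j+1}^{20}}=\frac{v_j^\delta}{\theta_j^{20}}\,(1+O(\theta_j)).$$

For small $\bar\theta$, induction shows that $\theta_j$ decreases geometrically, and that $v_j^\delta/\theta_j^{20}$ stays within a factor 2 of its initial value. Thus (15) persists, and the run passes through infinitely many positions. Between positions $j$ and $j+1$ we have $x=O(\rho_j)$, so $w^k\to w^*$.

Let iteration $k$ lie between positions $j$ and $j+1$, with $j\ge1$. Lemma 4.4 gives $k\ge c/\theta_{j-1}$. Since the residual does not increase,

$$\|F(w^k)\|\ge10Kv_{j+1}\ge c'v_{j-1}\ge c''\theta_{j-1}^{20/\delta}\ge c'''k^{-20/\delta}.$$

Decreasing the constant covers the finitely many earlier iterations. The bound on the distance follows because $F$ is Lipschitz and vanishes on $X$. ∎

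## 5. Conclusion

We have shown that the local convergence theorem of [13] cannot be completed to a decidable characterization of superlinear convergence on $P_0$ problems. If strict complementarity is simply dropped, even a linear rate is lost on an open set of starting points. No choice of $\alpha,\beta,\gamma,\delta$ avoids either obstruction, although the local error bound holds and $F$ is differentiable at every iterate.

The matrices used here are not positive semidefinite, and we make no claim about monotone problems. The results concern exact arithmetic. We have not tried to minimize the order of the matrices or the constant 20 in the exponent.
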